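\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\MSE}{\mathrm{MSE}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{No Way Back Into the Shell:\\ When a Noise Gap Stops Copying in Norm-Clipped Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Undertraining a band of intermediate noise levels has been observed to stop a diffusion model from copying its training data. This is puzzling, because the model remains free to memorize at all lower noise levels and could repair the damage there. We explain the effect for high-dimensional models of any architecture whose predicted noise is clipped to the length of a Gaussian vector, an operation that can raise the denoising loss only negligibly. For DDIM, DDPM and the samplers between them, the Gaussian shell around a training point is then a one-way boundary: denoising errors push the trajectory out, and later steps cannot bring it back. We prove three results. First, for these samplers, if the denoisers on one band are Lipschitz and have non-vanishing per-pixel training loss on an example, then samples stay a constant per-pixel distance from it, whatever the other denoisers do. Second, for Gaussian-smoothed data and in the limit of high dimension and fine steps, we find the exact worst-case distance to the training set when the population denoiser is swapped in on a band. It vanishes as the band moves to either end of the schedule. Third, for stochastic samplers up to DDPM and data with density at most $C^d$ on a cube, withholding each example from its own band rules out copying for every learner, while every noise level uses all but a small fixed fraction of the data. DDPM is the exact threshold: with any more sampler noise, a sufficiently narrow gap can be repaired. The guaranteed distances are independent of the dimension, but small when the gap is narrow.
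\end{abstract}

\section{Introduction}

Diffusion models can reproduce their training examples \cite{carlini}, and the exact minimizer of their training loss produces nothing else \cite{baptista}. Dodson et al.\ \cite{dodson} recently located this behavior along the noise schedule. Replacing the denoiser of a memorizing model by that of a generalizing one at medium noise levels lowers its memorization rate from $92.2\%$ to $0\%$. The same replacement at either end changes almost nothing. Omitting a medium band during training, which they call gap training, also largely removes memorization. They interpret these findings through Gaussian shells around the training points and leave a theory of the medium regime open.

The usual tools do not explain why a gap should help. The empirical optimal denoiser is nearly a nearest neighbor map at small noise, so a single application of it at the last step produces a copy, regardless of the earlier steps. The variational bound \cite{ho} shows that a small loss at all noise levels forces copying. It gives no information when the loss is large at some of them.

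\paragraph{Our work.}
We ask: \emph{why can the rest of the schedule not repair what a gap has undone?}

The repair just described requires a noise prediction much longer than any noise vector seen in training. We therefore study \emph{clipped} denoisers, whose predicted noise has length at most about $\sqrt d$. Any network can be clipped at inference time, at negligible cost in loss. Clipping alone does not prevent memorization. It does leave the sampler without slack: a perfect memorizer needs the whole allowed length, at every step, to keep up with the shrinking shell of its target.

Let $\gamma$ denote the stochasticity of the sampler, with $\gamma=0$ for DDIM and $\gamma=1$ for DDPM. For clipped denoisers in high dimension we prove the following.
\begin{enumerate}
\item For $\gamma\le1$, the squared distance to any fixed point exceeds the squared shell radius by a moving average of past denoising errors, up to a vanishing term. This excess persists to the output (Theorem~\ref{thm:oneway}). Hence an example can be copied only if the training loss on it vanishes on \emph{every} band where the model is Lipschitz (Theorem~\ref{thm:loss}).
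\item For Gaussian-smoothed data, the worst case of the swapping experiment has a closed form in the limit of fine steps (Theorem~\ref{thm:swap}). The formula has two calm ends and a decisive middle.
\item For $0<\gamma\le1$ and data satisfying a density bound, withholding an example from a band protects it against every learner, with no smoothness assumption (Theorem~\ref{thm:holdout}). Giving different examples different bands protects all of them and leaves no noise level untrained (Corollary~\ref{cor:folds}). This range of $\gamma$ is exact (Theorem~\ref{thm:fail}).
\end{enumerate}

\paragraph{More related work.}
The closest works are \cite{dodson} and Song et al.\ \cite{selective}. The latter introduced the shells as the supervised region and observed that trajectories of a trained model leave them early. Several analyses show that training time, capacity or step size keeps particular models away from the empirical optimum \cite{bonnaire,buchanan,wu}, and Farghly et al.\ \cite{farghly} give architecture-independent trade-offs between training and test losses. Latourelle-Vigeant et al.\ \cite{lazy} follow a trained kernel model through the sampler when the sample size is proportional to the dimension. To our knowledge, no earlier result turns a training loss on one band into a bound on copying for arbitrary architectures.

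Several ingredients have precedents. Norm-restricted score networks are standard in estimation theory \cite{oko}, and Kim et al.\ \cite{kim} reduce replication empirically with a norm penalty. Guo et al.\ \cite{guo} let different subsets of the data train different timesteps as a defense against membership inference. Vyas et al.\ \cite{vyas} obtain copyright guarantees from models trained on disjoint shards, with bounds that depend on how well those models agree. That sampler noise corrects earlier errors is known from \cite{karras,restart}.

\section{Background}\label{sec:bg}

Let $\D=\{x_1,\dots,x_N\}\subset\R^d$ be the training set and let $Z\sim\mathcal N(0,I_d)$. Fix $1\le c\le d/4$ and put
\[
R:=\sqrt{d+2\sqrt{cd}+2c},\qquad \theta:=\sqrt{c/d},\qquad |v|:=\|v\|/R,\qquad \langle u,v\rangle:=u^\top v/R^2 .
\]
We have in mind $\log N\ll c\ll d$, so that $|\cdot|$ is essentially the root mean square per pixel. All distances, including $\dist(\cdot,\D)$, are measured in this norm. The Gaussian shell of \cite{dodson} around $x$ at noise level $\sigma$ has outer boundary $\{y:|y-x|=\sigma\}$. By a \emph{copy} we mean a sample whose distance to $\D$ tends to zero.

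\paragraph{Training.}
A model consists of noise levels $\sigma_0>\dots>\sigma_n>0$ and measurable denoisers $m_0,\dots,m_n:\R^d\to\R^d$. Its loss on an example $x$ at step $k$ is
\[
\MSE_k(x):=\E\,|m_k(x+\sigma_kZ)-x|^2 .
\]
We assume nothing about how the denoisers were obtained. A \emph{band} is a set of steps $\G=\{k_+,\dots,k_--1\}$ with $0\le k_+<k_-\le n$. Its endpoints are $\sigma_+:=\sigma_{k_+}$ and $\sigma_-:=\sigma_{k_-}$.

\paragraph{Sampling.}
For $\gamma\ge0$ put
\[
T_k:=\sigma_k^{-(1+\gamma)},\quad \kappa_k:=\frac{T_k}{T_{k+1}},\quad \rho_k:=\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{\gamma},\quad \nu_0:=\sigma_0,\quad \nu_{k+1}:=\sigma_{k+1}\sqrt{1-\rho_k^2}.
\]
With independent standard Gaussian vectors $Z_k$, the sampler computes
\begin{equation}\label{eq:sampler}
Y_0=\sigma_0Z_0,\qquad Y_{k+1}=\kappa_kY_k+(1-\kappa_k)\,m_k(Y_k)+\nu_{k+1}Z_{k+1},
\end{equation}
and returns $\hat X:=m_n(Y_n)$. For $\gamma=0$ this is DDIM \cite{ddim}, the Euler scheme for the probability flow ODE. For $\gamma=1$ it is DDPM \cite{ho}. Larger $\gamma$ adds further Langevin noise \cite{karras}. Our error terms involve
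\[
H:=\log(\sigma_0/\sigma_n),\qquad \beta:=(12+8H)\,\sigma_0^2\,\theta .
\]
Thus $\beta\to0$ as $c/d\to0$ when $\sigma_0$ and $\sigma_n$ are fixed, for any number of steps.

\paragraph{Clipping.}
We call $m_k$ \emph{clipped} if $|y-m_k(y)|\le\sigma_k$ for all $y$. Equivalently, its predicted noise has Euclidean length at most $R$. Let $\Pi_\sigma$ be the projection onto $\{v:|v|\le\sigma\}$. Any denoiser $m$ at level $\sigma$ becomes clipped when replaced by $y\mapsto y-\Pi_\sigma(y-m(y))$. This raises its Lipschitz constant by at most $2$, and its loss by almost nothing.

\begin{lemma}\label{lem:clip}
For every $x$, clipping increases $\MSE_k(x)$ by at most $4\sigma_k^2e^{-c/2}$.
\end{lemma}

The clipped version of the constant map $x$ is the \emph{point denoiser} $m_\sigma^x(y):=y-\Pi_\sigma(y-x)$. It is $1$-Lipschitz and serves as our perfect memorizer.

\section{Geometric Interpretation of a Sampling Trajectory}\label{sec:geometry}

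Consider DDIM first. A clipped step moves the state by at most $\sigma_k-\sigma_{k+1}$, which is exactly the amount by which every shell shrinks. A state outside a shell therefore never catches up with it. In this section we show that the same holds up to DDPM, and that denoising errors force the state outside.

\subsection{Key Players for Trajectory-Level Memorization}

\begin{definition}[Accumulated error]
For $x\in\R^d$, the accumulated error of the trajectory at step $k$ is the weighted average
\[
M_k(x):=\frac1{T_k}\Big(T_0|x|^2+\sum_{j<k}(T_{j+1}-T_j)\,|m_j(Y_j)-x|^2\Big).
\]
\end{definition}

\begin{definition}[Escape distance]
Let $E>0$ and $r=\sqrt{\sigma^2+E}$. If $r>\max(1,\gamma)\,\sigma$, define
\[
F_\gamma(\sigma,E):=(r-\sigma)\Big(\frac{r-\sigma}{r-\gamma\sigma}\Big)^{\frac{\gamma}{1-\gamma}}\quad(\gamma\ne1),\qquad
F_1(\sigma,E):=(r-\sigma)\,e^{-\sigma/(r-\sigma)} .
\]
In all other cases, including $E\le0$, set $F_\gamma(\sigma,E):=0$.
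\end{definition}

Theorem~\ref{thm:small} will show that $F_\gamma(\sigma,E)$ is how close the output can get to $x$ from a state at squared distance $\sigma^2+E$. It is positive for all $E>0$ if and only if $\gamma\le1$.

\subsection{Gaussian Shells Are One-Way}

\begin{theorem}\label{thm:oneway}
Let $0\le\gamma\le1$, let all denoisers be clipped, and fix $x\in\R^d$. With probability at least $1-(n+2)e^{-c}$, for every $k\le n$,
\begin{align}
|Y_k-x|^2&\ \ge\ \sigma_k^2+(1-\theta)M_k(x)-\beta\,T_0/T_k,\label{eq:power}\\
|\hat X-x|&\ \ge\ e^{-\theta H}\,F_\gamma\big(\sigma_k,\ (1-\theta)M_k(x)-\beta\big).\label{eq:floor}
\end{align}
\end{theorem}

The quantity $T_kM_k(x)$ is nondecreasing in $k$. So once the right side of \eqref{eq:power} exceeds $\sigma_k^2$, the trajectory is outside the shell of $x$ at all later steps. The proof, given in Appendix~\ref{app:oneway}, rests on an exact identity in which the length of the predicted noise enters with a definite sign.

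\subsection{Copying Requires Fitting Every Noise Level}

The errors in $M_k(x)$ occur along the trajectory, whereas the training loss is measured at noisy versions of $x$. The two are linked because the accumulated error also controls how far the trajectory is from such a noisy version.

\begin{theorem}\label{thm:loss}
Let $0\le\gamma\le1$ and let all denoisers be clipped. Suppose that those on a band $\G$ are $L$-Lipschitz. Fix $x\in\R^d$ and put
\[
\mathcal L(x):=\frac{1}{T_{k_-}}\sum_{j\in\G}(T_{j+1}-T_j)\,\MSE_j(x),\qquad \Lambda:=\max_{j\in\G}\frac1{\kappa_j}.
\]
With probability at least $1-2(n+1)e^{-c}$,
\[
|\hat X-x|\ \ge\ e^{-\theta H}\,F_\gamma\Big(\sigma_-,\ \frac{(1-2\theta)\,\mathcal L(x)}{(1+3\Lambda L)^2}-2\beta\Big).
\]
\end{theorem}

The weights in $\mathcal L(x)$ sum to $1-(\sigma_-/\sigma_+)^{1+\gamma}$, and $\Lambda\le(\sigma_+/\sigma_-)^{1+\gamma}$. Suppose that every training point has loss at least $\ell>0$ throughout the band. Then there is $\delta>0$, depending only on $\ell,L,\gamma$ and $\sigma_\pm$, such that
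\[
\Pp\big(\dist(\hat X,\D)<\delta\big)\le 2N(n+1)e^{-c}
\]
whenever $c/d$ is small enough in terms of these quantities and $\sigma_0,\sigma_n$. No data distribution is involved. One network may serve all noise levels, and it may fit the training set perfectly outside the band.

\begin{remark}
The proofs of Theorems~\ref{thm:oneway}, \ref{thm:loss} and \ref{thm:holdout} use clipping only at the points $Y_k$. For an unmodified network, their conclusions therefore hold, apart from the same exceptional probability, on every run whose noise predictions all have length at most $R$. This can be checked during sampling, without the training set.
\end{remark}

\section{Characterization of the Noise Regimes}\label{sec:regimes}

We now compute worst cases exactly. We do so in the \emph{fine limit}, which is taken in three stages. First $d\to\infty$, with $c/d\to0$, $Ne^{-c}\to0$ and $\max_i|x_i|$ bounded. Then $\max_k\log(\sigma_k/\sigma_{k+1})\to0$. Finally $\sigma_n\to0$ and $\sigma_0\to\infty$. The endpoints of a band stay fixed.

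\begin{definition}[Closest approach]
Prescribe the denoisers at some steps. Let the others range over all clipped denoisers, which may depend on $\D$. The closest approach is \emph{at least} $\delta$ if, for each $\varepsilon>0$, the supremum of $\Pp(\dist(\hat X,\D)<\delta-\varepsilon)$ over these choices vanishes in the fine limit. It is \emph{at most} $\delta$ if, for each $\varepsilon>0$, some choice makes $\Pp(\dist(\hat X,\D)>\delta+\varepsilon)$ vanish.
\end{definition}

\subsection{Small Noise Regime}

\begin{theorem}\label{thm:small}
Let $\gamma\ge0$. Start the sampler at a fixed level $\sigma_0=\sigma$ from a point at a fixed distance $r$ from $\D$, with no denoiser prescribed. The closest approach equals $F_\gamma(\sigma,r^2-\sigma^2)$. It is attained by the point denoiser of the nearest training point.
\end{theorem}

This gives shell coverage a dynamical meaning. For $\gamma\le1$, a state that lies outside all shells by a fixed margin cannot be turned into a copy by any clipped continuation.

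Clipping also accounts for an observation of \cite{dodson}: at small noise a trained model, unlike the empirical optimum, does not send noisy test points to training points. Let a test point be at distance $r$ from $\D$. By Lemma~\ref{lem:gauss}(ii), with probability at least $1-4Ne^{-c}$, a clipped denoiser maps its noisy version to distance at least $\sqrt{r^2+\sigma^2}-(1+5\theta)\sigma$ from $\D$. This tends to $r$ as $\sigma\to0$.

\subsection{Large and Medium Noise Regimes}

To model the swapping experiment, we use the population denoiser $m^*_\sigma(y)=\E[X\mid X+\sigma Z=y]$, where $X\sim p$, on a band. Both ends of the schedule may do their worst.

\begin{theorem}\label{thm:swap}
Let $\gamma\ge0$ and $s>0$, and let $p=p_0*\mathcal N(0,s^2I_d)$ with $p_0$ any compactly supported distribution. Prescribe $m_j=m^*_{\sigma_j}$ on a band with endpoints $\sigma_-<\sigma_+$. For every training set, the closest approach is at least
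\begin{equation}\label{eq:swap}
\delta^*:=F_\gamma\bigg(\sigma_-,\ s^2\Big[1-\Big(\frac{s^2+\sigma_-^2}{s^2+\sigma_+^2}\Big)^{1+\gamma}\Big]\bigg).
\end{equation}
It equals $\delta^*$ when $p=\mathcal N(0,s^2I_d)$.
\end{theorem}

The three regimes can be read off from \eqref{eq:swap}. Since $F_\gamma(\sigma,E)\le\sqrt{\sigma^2+E}-\sigma$,
\[
\delta^*\le\min\Big\{\frac{s^2}{2\sigma_-},\ \sqrt{1+\gamma}\,\sigma_+\Big\}.
\]
A swap confined to $\sigma\gg s$ or to $\sigma\ll s$ thus guarantees almost nothing, however wide it is. In contrast, $\delta^*\to s$ when $\sigma_-/s\to0$ and $\sigma_+/s\to\infty$. For DDIM the formula reads
\[
\delta^*=\sigma_+\sqrt{\frac{s^2+\sigma_-^2}{s^2+\sigma_+^2}}-\sigma_- .
\]
A thin band near $\sigma$ then gives $\delta^*\approx\frac{s^2\sigma}{s^2+\sigma^2}\log\frac{\sigma_+}{\sigma_-}$, which is largest at $\sigma=s$.

\begin{remark}
Take $p=\mathcal N(0,s^2I_d)$ with $s=0.5$, the data scale used in \cite{karras}. Independent training points are then at mutual distance $\sqrt2\,s+o(1)$. The rule of \cite{yoon} calls a sample memorized if its nearest training point is more than three times closer than the second nearest. By the triangle inequality, this holds at distance below $\sqrt2\,s/4\approx0.177$ and fails at distance above $\sqrt2\,s/2\approx0.354$. For DDIM and the three bands of \cite{dodson} we obtain:
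\begin{center}\small
\begin{tabular}{lccc}
\toprule
Swapped band & $\delta^*$ & Memorization in the worst case & Rate reported in \cite{dodson}\\
\midrule
large, $[8.4,\,80]$ & $0.015$ & possible & $93.0\%$\\
medium, $[0.14,\,8.4]$ & $0.378$ & impossible & $0.0\%$\\
small, $[0.002,\,0.14]$ & $0.133$ & possible & $91.0\%$\\
\bottomrule
\end{tabular}
\end{center}
The comparison is qualitative, since the last column concerns CIFAR-10 and unclipped networks.
\end{remark}

\section{Targeted Noise Region Undertraining}\label{sec:gap}

Gap training withholds a band from all examples, which leaves that band untrained. Our next result shows that an example is protected as soon as \emph{that example} is withheld. The guarantee involves a softened minimum mean square error.

\begin{definition}
For $X\sim p$ and $\lambda>0$, define
\[
D_p(\sigma,\lambda):=-\frac{2}{\lambda R^2}\,\log\,\sup_f\ \E\exp\Big(-\frac\lambda2\,\|f(X+\sigma Z)-X\|^2\Big),
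\]
where the supremum is over measurable $f:\R^d\to\R^d$.
\end{definition}

\begin{lemma}\label{lem:soft}
If $p$ is supported on $[-1,1]^d$ and has density at most $C^d$, then
\[
D_p(\sigma,\lambda)\ge\frac{4}{5\max\{\lambda,\ 2\pi e^2C^2(1+1/\sigma)^2\}} .
\]
\end{lemma}

\begin{theorem}\label{thm:holdout}
Let $0<\gamma\le1$ and $X\sim p$, and let $\omega$ be independent of $X$. Suppose that all denoisers are clipped and depend measurably on $(X,\omega)$, and that those on a band $\G$ depend only on $\omega$. Put
\[
w:=1-\Big(\frac{\sigma_-}{\sigma_+}\Big)^{1+\gamma},\qquad
\lambda:=\frac{1+\gamma}{2\gamma\,\sigma_+^2}\Big[\Big(\frac{\sigma_+}{\sigma_-}\Big)^{1+\gamma}-1\Big].
\]
With probability at least $1-(n+4)e^{-c}$,
\[
|\hat X-X|\ \ge\ e^{-\theta H}\,F_\gamma\big(\sigma_-,\ (1-2\theta)\,w\,D_p(\sigma_+,\lambda)-2\beta\big).
\]
\end{theorem}

Here $\omega$ stands for the other examples and the randomness of training. The denoisers may be discontinuous and may cooperate, so the earlier ones can try to pass $X$ to the band through the state. The proof shows that sending such a message itself pushes the state out of the shell.

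\paragraph{Cross-fitted gaps.}
Choose $K\ge2$ disjoint bands and split the training indices into $K$ fixed folds of equal size. Train the denoisers of band $b$, in a separate run, on all folds except fold $b$. Train the remaining denoisers on everything, and clip them all.

\begin{corollary}\label{cor:folds}
Fix $0<\gamma\le1$, $C$, $\sigma_0$, $\sigma_n$ and the endpoints of the $K$ bands. There are $\delta,\varepsilon>0$, depending only on these, with the following property. Let the training points be independent draws from a distribution on $[-1,1]^d$ with density at most $C^d$, and let $1\le c\le\varepsilon d$. Then, for every learning algorithm, the model with cross-fitted gaps satisfies
\[
\Pp\big(\dist(\hat X,\D)<\delta\big)\le N(n+4)e^{-c}.
\]
\end{corollary}

Sampling still takes one network evaluation per step, and each denoiser is trained on at least $(1-1/K)N$ examples. By Lemma~\ref{lem:clip}, any test loss guarantee that the learner has at this sample size survives up to $4\sigma_k^2e^{-c/2}$.

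\paragraph{The role of the sampler.}
The range $0<\gamma\le1$ cannot be enlarged on either side.

\begin{theorem}\label{thm:fail}
\begin{itemize}
\item[1.] Let $\gamma>1$ and suppose that
\[
\log\frac{\sigma_+}{\sigma_-}<\int_1^\gamma\frac{u\,du}{(u+1)(u+\gamma)} .
\]
Whatever clipped denoisers are prescribed on the band, the closest approach is $0$. For each $x\in\D$, it is attained by using $m^x_{\sigma_k}$ at all other steps.
\item[2.] Let $\gamma=0$, $k_+\ge1$ and $\eta>0$. There are clipped denoisers depending on $x$, with those on the band not depending on $x$, such that $|\hat X-x|\le(|Y_0-x|-\sigma_0)_++\eta$ for all $x$ and $Y_0$.
\end{itemize}
\end{theorem}

In part 2, the first term is at most $|x|^2/(2\sigma_0)+5\theta\sigma_0$ with high probability, so it vanishes in the fine limit. That construction uses discontinuous denoisers, and Theorem~\ref{thm:loss} still applies to Lipschitz ones. Part 1 needs nothing unusual and shows that Theorem~\ref{thm:loss} also fails for every $\gamma>1$.

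Wide gaps can be repaired as well. By Theorem~\ref{thm:swap}, a swap on Gaussian data gives no protection once $\gamma^2\ge1+s^2/\sigma_-^2$. For $s=0.5$ and the band $[1,5]$ used for gap training in \cite{dodson}, this already happens at $\gamma=1.12$.

\section{Discussion}

For clipped Lipschitz models sampled with $\gamma\le1$ in high dimension, one poorly fitted band of noise levels is enough to prevent copying. For Gaussian-smoothed data, the band gives the most worst-case protection near the scale of the data. The analysis also suggests that a gap-trained model should be audited with samplers noisier than DDPM, since these can restore copies.

The results have limits. We do not prove that unclipped networks respect the norm bound, and we report no experiments. The error $\beta$ is too large to certify anything at $d=3072$ with $\sigma_0=80$. The guarantees concern the Euclidean distance of random samples and do not address membership inference. Finally, a narrow gap excludes exact copies but not near copies: the band $[1,5]$ with $s=0.5$ gives only $\delta^*\approx0.11$ for DDIM. Theorem~\ref{thm:swap} shows that this cannot be improved without further assumptions on the denoisers.

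\appendix

\section{Gaussian Shells and Accumulated Error}\label{app:oneway}

\subsection{Preliminary Lemmas}

\begin{lemma}\label{lem:gauss}
(i) Each of the events $|Z|>1$ and $|Z|^2<1-4\theta$ has probability at most $e^{-c}$.

(ii) For fixed $u\in\R^d$ and $\nu\ge0$, with probability at least $1-4e^{-c}$,
\[
\Big|\,|u+\nu Z|-\sqrt{|u|^2+\nu^2}\,\Big|\le5\theta\nu .
\]
\end{lemma}

\begin{proof}
By \cite{lm}, each of the events $\|Z\|^2\ge R^2$ and $\|Z\|^2\le d-2\sqrt{cd}$ has probability at most $e^{-c}$. Since $(d-2\sqrt{cd})/R^2\ge1-4\theta$, this proves (i).

For (ii), $\langle u,Z\rangle$ is centered Gaussian with variance $|u|^2/R^2$. Its absolute value is thus at most $\sqrt2\,\theta|u|$, except with probability $2e^{-c}$. Together with (i), this shows that $|u+\nu Z|^2$ differs from $|u|^2+\nu^2$ by at most
\[
\theta\nu\,(2\sqrt2\,|u|+4\nu)\le5\theta\nu\sqrt{|u|^2+\nu^2}.
\]
Dividing by $|u+\nu Z|+\sqrt{|u|^2+\nu^2}$ gives the claim.
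\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
Let $y=x+\sigma Z$ and $v=y-m(y)$. The error is $|v-\sigma Z|$ before clipping and $|\Pi_\sigma v-\sigma Z|$ after. If $|Z|\le1$, the projection does not increase it. Otherwise the new error is at most $2\sigma|Z|$. By Cauchy--Schwarz,
\[
\E\big[|Z|^2\mathbf 1_{|Z|>1}\big]\le\sqrt{d(d+2)}\,R^{-2}e^{-c/2}\le e^{-c/2}.\qedhere
\]
\end{proof}

From now on a dot denotes the derivative in $t=-\log\sigma$, so $\dot\sigma=-\sigma$.

\begin{lemma}\label{lem:F}
The function $F_\gamma(\sigma,E)$ is continuous and nondecreasing in $E$. For $E\ge0$ it is at most $r-\sigma$, where $r=\sqrt{\sigma^2+E}$. Along a path with $r>\max(1,\gamma)\sigma$ and $\dot E=(1+\gamma)(\phi-E)$,
\begin{equation}\label{eq:dF}
\frac{d}{dt}\log F_\gamma(\sigma,E)=\frac{(1+\gamma)\big(\phi-(r-\sigma)^2\big)}{2(r-\sigma)(r-\gamma\sigma)} .
\end{equation}
\end{lemma}

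\begin{proof}
Continuity and the upper bound are immediate from the definition. As a function of $(\sigma,r)$, and also when $\gamma=1$,
\[
\partial_r\log F_\gamma=\frac{r}{(r-\sigma)(r-\gamma\sigma)},\qquad
\partial_\sigma\log F_\gamma=\frac{\gamma\sigma-(1+\gamma)r}{(r-\sigma)(r-\gamma\sigma)} .
\]
The first formula gives monotonicity. Since $2r\dot r=\dot E-2\sigma^2$, the total derivative is
\[
\frac{\dot E+2(1+\gamma)\sigma(r-\sigma)}{2(r-\sigma)(r-\gamma\sigma)} .
\]
Substituting $2\sigma(r-\sigma)=E-(r-\sigma)^2$ gives \eqref{eq:dF}.
\end{proof}

Next we split the state into noise and signal. Let $V_0:=Z_0$ and $V_{k+1}:=\rho_kV_k+\sqrt{1-\rho_k^2}\,Z_{k+1}$, so that each $V_k$ is standard Gaussian. For fixed $x$ put
\[
h_k:=Y_k-x-\sigma_kV_k,\qquad a_k:=m_k(Y_k)-x .
\]
Since $\sigma_{k+1}\rho_k=\kappa_k\sigma_k$, the recursion \eqref{eq:sampler} gives
\begin{equation}\label{eq:h}
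h_0=-x,\qquad h_{k+1}=\kappa_kh_k+(1-\kappa_k)a_k .
\end{equation}
In particular $h_{k+1}$ is a function of $Z_0,\dots,Z_k$. With the conventions $T_{-1}:=0$ and $a_{-1}=h_{-1}:=-x$, we have
\[
A_k:=T_kM_k(x)=\sum_{j=-1}^{k-1}(T_{j+1}-T_j)|a_j|^2 .
\]
The following is the weighted form of Hardy's inequality, with its classical proof.

\begin{lemma}\label{lem:hardy}
$\sum_{j=-1}^{k-1}(T_{j+1}-T_j)|h_{j+1}|^2\le4A_k$.
\end{lemma}

\begin{proof}
By \eqref{eq:h}, $(T_{j+1}-T_j)a_j=T_{j+1}h_{j+1}-T_jh_j$ for $j\ge-1$. Hence
\begin{align*}
(T_{j+1}-T_j)\big(|h_{j+1}|^2-2\langle a_j,h_{j+1}\rangle\big)
&=2T_j\langle h_j,h_{j+1}\rangle-(T_{j+1}+T_j)|h_{j+1}|^2\\
&\le T_j|h_j|^2-T_{j+1}|h_{j+1}|^2 .
\end{align*}
The right side telescopes to a nonpositive number. Cauchy--Schwarz finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oneway}}

\begin{proof}
\emph{Step 1: an identity.} Let
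\[
E_k:=|Y_k-x|^2-\sigma_k^2|V_k|^2=|h_k|^2+2\sigma_k\langle h_k,V_k\rangle .
\]
We drop the index $j$ from $\kappa,\sigma,a,h,V$. Since $\sigma_{j+1}V_{j+1}=\kappa\sigma V+\nu_{j+1}Z_{j+1}$, \eqref{eq:h} gives
\[
E_{j+1}=|h_{j+1}|^2+2\kappa\sigma\langle h,V\rangle+2\kappa(1-\kappa)\sigma\langle a-h,V\rangle+2\nu_{j+1}\langle h_{j+1},Z_{j+1}\rangle .
\]
From \eqref{eq:h} and from $Y_j-m_j(Y_j)=\sigma V-(a-h)$ we also have
\begin{align*}
|h_{j+1}|^2&=\kappa|h|^2+(1-\kappa)|a|^2-\kappa(1-\kappa)|a-h|^2,\\
2\sigma\langle a-h,V\rangle&=|a-h|^2+\sigma^2|V|^2-|Y_j-m_j(Y_j)|^2 .
\end{align*}
When these are substituted, the terms in $|a-h|^2$ cancel. Multiplying by $T_{j+1}$ and summing over $j<k$, we obtain
\begin{equation}\label{eq:identity}
T_kE_k=A_k+\sum_{j=0}^{k-1}T_j(1-\kappa_j)\Big(\sigma_j^2|V_j|^2-|Y_j-m_j(Y_j)|^2\Big)+G_k,
\end{equation}
where $G_k:=2\sum_{j=0}^kT_j\nu_j\langle h_j,Z_j\rangle$.

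\emph{Step 2: the fluctuations.} Put $S:=T_0\sigma_0^2$. Because $\gamma\le1$, we have $T_j\sigma_j^2\le S$ and $1-\rho_j^2\le1-\kappa_j$. Hence $T_j^2\nu_j^2\le S(T_j-T_{j-1})$ for all $j\ge0$. The increments of $G_k$ are conditionally centered Gaussian. By Lemma~\ref{lem:hardy}, their conditional variances sum to
\[
W_k:=\frac4{R^2}\sum_{j=0}^kT_j^2\nu_j^2|h_j|^2\le\frac{16SA_k}{R^2}.
\]
Apply the maximal inequality to the mean-one martingale $\exp(-\xi G_k-\xi^2W_k/2)$ with $\xi=\theta R^2/(8S)$. With probability at least $1-e^{-c}$, for all $k$,
\[
G_k\ge-\xi W_k/2-c/\xi\ge-\theta A_k-8\theta S .
\]
With probability at least $1-(n+1)e^{-c}$ we also have $|V_j|^2\ge1-4\theta$ for all $j$. By clipping, each bracket in \eqref{eq:identity} is then at least $-4\theta\sigma_j^2$. Moreover $\sum_j(1-\kappa_j)\le(1+\gamma)H\le2H$. Therefore
\[
T_k\big(|Y_k-x|^2-\sigma_k^2\big)\ge T_kE_k-4\theta S\ge(1-\theta)A_k-(12+8H)\theta S .
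\]
The last term equals $\beta T_0$, which proves \eqref{eq:power}.

\emph{Step 3: propagation to the output.} Work on the same event and let $\tilde M_j:=(1-\theta)M_j(x)-\beta T_0/T_j$. Then
\[
\tilde M_{j+1}=\kappa_j\tilde M_j+(1-\kappa_j)(1-\theta)|a_j|^2 .
\]
If $\tilde M_k\le0$, then \eqref{eq:floor} is trivial. Otherwise $\tilde M_j>0$ for all $j\ge k$. By clipping and \eqref{eq:power},
\begin{equation}\label{eq:b}
|a_j|\ge|Y_j-x|-\sigma_j\ge b_j:=\sqrt{\sigma_j^2+\tilde M_j}-\sigma_j .
\end{equation}
For $k\le j<n$ and $\sigma\in[\sigma_{j+1},\sigma_j]$, define
\[
E:=\kappa\tilde M_j+(1-\kappa)\phi,\qquad \kappa:=(\sigma/\sigma_j)^{1+\gamma},\qquad\phi:=(1-\theta)b_j^2 .
\]
This positive path solves $\dot E=(1+\gamma)(\phi-E)$. It starts at $\tilde M_j$ and ends at a value at most $\tilde M_{j+1}$. Since $\tilde M_j=b_j^2+2b_j\sigma_j$ and $\kappa\sigma_j\le\sigma$, we have $E\le b_j^2+2b_j\sigma$, that is, $r-\sigma\le b_j$. So \eqref{eq:dF} gives
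\[
\frac d{dt}\log F_\gamma\ge-\theta\,\frac{(1+\gamma)(r-\sigma)}{2(r-\gamma\sigma)}\ge-\theta .
\]
Chaining the steps yields $F_\gamma(\sigma_n,\tilde M_n)\ge e^{-\theta H}F_\gamma(\sigma_k,\tilde M_k)$. Finally, \eqref{eq:b} gives $|\hat X-x|=|a_n|\ge b_n\ge F_\gamma(\sigma_n,\tilde M_n)$. Since $T_0\le T_k$, this proves \eqref{eq:floor}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loss}}

We use two standard facts \cite{blm}. If $f$ is $\ell$-Lipschitz for the Euclidean norm, then $\operatorname{Var}f(Z)\le\ell^2$ and $\Pp(f(Z)<\E f(Z)-\ell\sqrt{2c})\le e^{-c}$.

\begin{proof}
For $j\in\G$, the function $f_j(z):=|m_j(x+\sigma_jz)-x|$ is $L\sigma_j/R$-Lipschitz and $\E f_j(Z)^2=\MSE_j(x)$. Hence, with probability at least $1-ne^{-c}$, for all $j\in\G$,
\[
f_j(V_j)\ge\sqrt{\MSE_j(x)}-(1+\sqrt{2c})L\sigma_j/R\ge\sqrt{\MSE_j(x)}-3\theta L\sigma_0 .
\]
Since $Y_j=x+\sigma_jV_j+h_j$, we have $f_j(V_j)\le|a_j|+L|h_j|$. By \eqref{eq:h}, $|h_j|\le\Lambda(|h_{j+1}|+|a_j|)$. Thus
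\[
\sqrt{\MSE_j(x)}\le(1+\Lambda L)|a_j|+\Lambda L|h_{j+1}|+3\theta L\sigma_0 .
\]
Take the $\ell^2$ norm over $j\in\G$ with weights $(T_{j+1}-T_j)/T_{k_-}$, which sum to at most $1$. Writing $M=M_{k_-}(x)$ and using Lemma~\ref{lem:hardy}, we get
\[
\sqrt{\mathcal L(x)}\le(1+3\Lambda L)\sqrt M+3\theta L\sigma_0 .
\]
So $\sqrt M\ge u-\theta\sigma_0$, where $u:=\sqrt{\mathcal L(x)}/(1+3\Lambda L)$. For $u,v\ge0$ one has $(u-v)_+^2\ge(1-\theta)u^2-v^2/\theta$. Hence $M\ge(1-\theta)u^2-\theta\sigma_0^2$, and so $(1-\theta)M-\beta\ge(1-2\theta)u^2-2\beta$. Now apply \eqref{eq:floor} with $k=k_-$.
\end{proof}

\section{Closest Approach in the Fine Limit}\label{app:fine}

\subsection{Scalar Recursions}

Write $\Psi_k(y):=\kappa_ky+(1-\kappa_k)m_k(y)$, so that $Y_{k+1}=\Psi_k(Y_k)+\nu_{k+1}Z_{k+1}$. For a clipped denoiser,
\begin{equation}\label{eq:step}
\big|\,|\Psi_k(y)-x|-|y-x|\,\big|\le(1-\kappa_k)\sigma_k .
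\end{equation}
For the point denoiser $m_k=m^x_{\sigma_k}$,
\begin{equation}\label{eq:point}
|\Psi_k(y)-x|\le\max\{|y-x|,\sigma_k\}-(1-\kappa_k)\sigma_k .
\end{equation}
At the last step, $|\hat X-x|\ge|Y_n-x|-\sigma_n$ for any clipped $m_n$, while $|\hat X-x|=(|Y_n-x|-\sigma_n)_+$ for the point denoiser.

Put $\mu_k:=s^2/(s^2+\sigma_k^2)$ and $g_k:=\kappa_k+(1-\kappa_k)\mu_k\in[\kappa_k,1]$. We use three recursions, shown with their limits as the mesh tends to zero:
\begin{align}
r_{k+1}^2&=\big(r_k-(1-\kappa_k)\sigma_k\big)^2+\nu_{k+1}^2, & r\dot r&=-(1+\gamma)\sigma r+\gamma\sigma^2,\label{eq:in}\\
r_{k+1}^2&=\big(r_k+(1-\kappa_k)\sigma_k\big)^2+\nu_{k+1}^2, & r\dot r&=(1+\gamma)\sigma r+\gamma\sigma^2,\label{eq:out}\\
r_{k+1}^2&=g_k^2r_k^2+\nu_{k+1}^2, & r\dot r&=-(1+\gamma)\frac{\sigma^2r^2}{s^2+\sigma^2}+\gamma\sigma^2.\label{eq:pop}
\end{align}
Since $\kappa_k^2\sigma_k^2+\nu_{k+1}^2=\sigma_{k+1}^2$, all three preserve $r_k\ge\sigma_k$, and \eqref{eq:in} preserves $r_k=\sigma_k$. Each is a consistent one-step scheme for its equation, which is smooth on $r\ge\sigma>0$. Each therefore converges on compact intervals of $t$.

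The map $a\mapsto\sqrt{a_+^2+\nu^2}$ is nondecreasing and $1$-Lipschitz. So Lemma~\ref{lem:gauss}(ii), applied conditionally on $Y_k$, turns a bound on $|\Psi_k(Y_k)-x|$ into the corresponding bound on $|Y_{k+1}-x|$. Each step costs an additive $5\theta\nu_{k+1}$ and probability $4e^{-c}$. For a fixed schedule these costs vanish as $d\to\infty$, uniformly in $x$ and in the denoisers, even after a union bound over $\D$.

\begin{lemma}\label{lem:radial}
Let $r$ solve the equation in \eqref{eq:in} with $r\ge\sigma$.

(i) The value $F_\gamma(\sigma,r^2-\sigma^2)$ is constant along the solution and equals $\lim_{\sigma\to0}(r-\sigma)$.

(ii) If $r^2=\sigma_0^2+B$ at level $\sigma_0$, with $B\ge0$ fixed, then at any fixed level $\sigma_+$ we have $r\to\sigma_+$ as $\sigma_0\to\infty$.
\end{lemma}

\begin{proof}
The ratio $u=r/\sigma$ satisfies $u\dot u=(u-1)(u-\gamma)$. If $1\le u\le\max(1,\gamma)$, then $u$ is nonincreasing and stays in this interval. In that case $F_\gamma=0$ and $r\to0$.

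Otherwise $u$ increases, and $E=r^2-\sigma^2$ solves $\dot E=(1+\gamma)((r-\sigma)^2-E)$. By \eqref{eq:dF}, $F_\gamma$ is a positive constant. As $r-\sigma\ge F_\gamma$, the definition of $F_\gamma$ shows that $F_\gamma/(r-\sigma)\to1$ when $\sigma\to0$. This proves (i).

For (ii) with $\gamma\le1$, the constant value of $F_\gamma$ is at most $B/(2\sigma_0)\to0$. Since $F_\gamma(\sigma_+,\cdot)$ is positive and nondecreasing on $(0,\infty)$, this forces $r\to\sigma_+$. For $\gamma>1$, the initial value of $u$ tends to $1$, so it is eventually below $\gamma$, and then $u$ is nonincreasing.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:small} and \ref{thm:swap}}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Run \eqref{eq:in} from $r_0=\max(r,\sigma)$. If $r\ge\sigma$, then \eqref{eq:step} gives $|Y_k-x_i|\ge r_k-o(1)$ for all $i$ and $k$, with high probability. If $r<\sigma$, the claimed lower bound is $0$. In both cases, \eqref{eq:point} gives $|Y_k-x|\le r_k+o(1)$ for the point denoiser of the nearest training point $x$. Lemma~\ref{lem:radial}(i) concludes the proof.
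\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:swap}]
\emph{Lower bound.} Write $X=X_0+sZ'$ with $X_0\sim p_0$. Then
\[
m^*_{\sigma_k}(y)=\mu_ky+(1-\mu_k)\,\E[X_0\mid X+\sigma_kZ=y].
\]
The last conditional mean has Jacobian $\operatorname{Cov}(X_0\mid y)/(s^2+\sigma_k^2)\succeq0$. So for $k\in\G$, the map $\Psi_k$ is the gradient of a smooth $g_k$-strongly convex function. It is therefore a bijection of $\R^d$, and
\begin{equation}\label{eq:expand}
|\Psi_k(y)-x|\ge g_k\,|y-\Psi_k^{-1}(x)| .
\end{equation}
Let $r_0=\sigma_0$, and follow \eqref{eq:pop} on the band and \eqref{eq:in} elsewhere. We claim that for \emph{every} fixed $x\in\R^d$,
\[
\Pp\Big(|Y_k-x|<r_k-5\theta\sum_{j\le k}\nu_j\Big)\le4(k+1)e^{-c}.
\]
For $k=0$ this follows from Lemma~\ref{lem:gauss}(ii). Off the band, the induction step uses \eqref{eq:step} and the hypothesis at $x$. On the band, it uses \eqref{eq:expand} and the hypothesis at the fixed point $\Psi_k^{-1}(x)$.

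Now $r_{k_+}=\sigma_+$. The solution of the equation in \eqref{eq:pop} with this initial value is
\[
r^2=s^2+\sigma^2-s^2\Big(\frac{s^2+\sigma^2}{s^2+\sigma_+^2}\Big)^{1+\gamma}.
\]
By Lemma~\ref{lem:radial}(i), $r_n-\sigma_n\to\delta^*$ in the fine limit. A union bound over $\D$ gives the lower bound.

\emph{Attainment.} For $p=\mathcal N(0,s^2I_d)$ we have $\Psi_k(y)=g_ky$ on the band. Fix $x\in\D$ and let $x':=x/\prod_{k\in\G}g_k$. The product is at least $(\sigma_-/\sigma_+)^{1+\gamma}$, so $|x'|^2\le B$ for a constant $B$. Use the point denoiser of $x'$ before the band and that of $x$ after it.

Define targets $x^{(k)}:=x'$ for $k\le k_+$, then $x^{(k+1)}:=g_kx^{(k)}$ on the band, and $x^{(k)}:=x$ for $k\ge k_-$. On the band, $|\Psi_k(y)-x^{(k+1)}|=g_k|y-x^{(k)}|$. Together with \eqref{eq:point}, this gives $|Y_k-x^{(k)}|\le r_k+o(1)$ with high probability, where $r_k$ follows the same recursions from $r_0^2=\sigma_0^2+B$. By Lemma~\ref{lem:radial}(ii), $r_{k_+}\to\sigma_+$. By continuity of the band equation and of $F_\gamma$, again $r_n-\sigma_n\to\delta^*$.
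\end{proof}

\section{Withholding an Example From a Band}\label{app:holdout}

\subsection{Proof of Theorem~\ref{thm:holdout}}

\begin{proof}
Define $a_j$ and $A_k$ as in Appendix~\ref{app:oneway}, with $x=X$, and let $\alpha:=\frac{1+\gamma}{2\gamma}\sigma_+^{\gamma-1}$. Then $\lambda=\alpha(T_{k_-}-T_{k_+})$ and $\alpha T_0\ge\sigma_0^{-2}$.

\emph{Step 1: a change of measure.} Put $\zeta_0:=-X/\sigma_0$ and $\zeta_{j+1}:=(1-\kappa_j)a_j/\nu_{j+1}$ for $0\le j<k_+$. Each $\zeta_j$ is determined by $X,\omega,Z_0,\dots,Z_{j-1}$. Let
\[
\Xi:=\sum_{j=0}^{k_+}\zeta_j^\top Z_j,\qquad U:=\sum_{j=0}^{k_+}\|\zeta_j\|^2,\qquad \frac{d\mathbb Q}{d\Pp}:=e^{-\Xi-U/2}.
\]
Under $\mathbb Q$, the pair $(X,\omega)$ keeps its law. The vectors $\tilde Z_j:=Z_j+\zeta_j$ for $j\le k_+$ and $Z_j$ for $j>k_+$ are independent standard Gaussians, independent of this pair. Moreover
\[
Y_0=X+\sigma_0\tilde Z_0,\qquad Y_{j+1}=\kappa_jY_j+(1-\kappa_j)X+\nu_{j+1}\tilde Z_{j+1}\quad(j<k_+).
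\]
So under $\mathbb Q$, the vector $(Y_{k_+}-X)/\sigma_+$ is standard Gaussian and independent of $(X,\omega)$.

\emph{Step 2: the band as an estimator.} The average
\[
\bar m:=\frac{1}{T_{k_-}-T_{k_+}}\sum_{j\in\G}(T_{j+1}-T_j)\,m_j(Y_j)
\]
is a function of $Y_{k_+}$, $\omega$ and $(Z_j)_{j>k_+}$. Let $J:=\lambda R^2D_p(\sigma_+,\lambda)/2$. Conditioning on $\omega$ and $(Z_j)_{j>k_+}$ under $\mathbb Q$ gives
\[
\E_\Pp\exp\Big(-\Xi-\frac U2-\frac\lambda2\|\bar m-X\|^2\Big)=\E_{\mathbb Q}\exp\Big(-\frac\lambda2\|\bar m-X\|^2\Big)\le e^{-J}.
\]
Also $\E_\Pp\exp(\theta\,\Xi-\theta^2U/2)=1$. By Markov's inequality, with probability at least $1-2e^{-c}$,
\[
\Xi+\frac U2+\frac\lambda2\|\bar m-X\|^2\ge J-c\qquad\text{and}\qquad\Xi\le\frac{\theta U}2+\frac c\theta .
\]
On this event,
\begin{equation}\label{eq:info}
(1+\theta)\big(U+\lambda\|\bar m-X\|^2\big)\ge2J-4c/\theta .
\end{equation}

\emph{Step 3: both terms are accumulated error.} For $0<q<1$, the ratio $(1-q^a)/a$ decreases in $a>0$. Hence $(1-\kappa_j)/(1-\rho_j^2)\le(1+\gamma)/(2\gamma)$. For $j<k_+$ it follows that
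\[
\frac{(1-\kappa_j)^2}{\nu_{j+1}^2}\le\frac{1+\gamma}{2\gamma}\cdot\frac{T_{j+1}-T_j}{T_{j+1}\sigma_{j+1}^2}\le\alpha(T_{j+1}-T_j).
\]
With $\sigma_0^{-2}\le\alpha T_0$, this gives $U\le\alpha R^2A_{k_+}$. Jensen's inequality gives $\lambda\|\bar m-X\|^2\le\alpha R^2(A_{k_-}-A_{k_+})$. Substitute both into \eqref{eq:info} and divide by $(1+\theta)\alpha R^2T_{k_-}$. Using $c/R^2\le\theta^2$ and $\alpha T_{k_-}\ge\sigma_0^{-2}$, we obtain
\[
M_{k_-}(X)\ge(1-\theta)\,w\,D_p(\sigma_+,\lambda)-4\theta\sigma_0^2 .
\]
Since $4\theta\sigma_0^2\le\beta$, the theorem follows from \eqref{eq:floor}, applied conditionally on $(X,\omega)$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:soft} and Corollary~\ref{cor:folds}}

\begin{proof}[Proof of Lemma~\ref{lem:soft}]
By Jensen's inequality, $D_p(\sigma,\lambda)$ is nonincreasing in $\lambda$. Let $\lambda'$ be the maximum in the statement and let $\varphi_\sigma$ be the density of $\sigma Z$. For every $f$,
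\begin{align*}
\E\, e^{-\lambda'\|f(X+\sigma Z)-X\|^2/2}
&\le C^d\Big(\frac{2\pi}{\lambda'}\Big)^{d/2}\int\sup_{x\in[-1,1]^d}\varphi_\sigma(y-x)\,dy\\
&=\Big[C\sqrt{\frac{2\pi}{\lambda'}}\Big(1+\frac{2}{\sigma\sqrt{2\pi}}\Big)\Big]^d\le e^{-d}.
\end{align*}
Hence $D_p(\sigma,\lambda)\ge2d/(\lambda'R^2)$. Finally, $R^2\le5d/2$ because $\theta\le1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:folds}]
For an index $i$ in fold $b$, apply Theorem~\ref{thm:holdout} to $X=x_i$ and band $b$. Here $\omega$ consists of the other examples and the training randomness. By Lemma~\ref{lem:soft}, $wD_p(\sigma_+,\lambda)\ge e_b$ for a constant $e_b>0$ depending only on $C$, $\gamma$ and the endpoints of the band.

Choose $\varepsilon\le1/4$ so small that $c\le\varepsilon d$ implies $e^{-\theta H}\ge1/2$ and $(1-2\theta)e_b-2\beta\ge e_b/2$ for all $b$. Let $\delta$ be the minimum over the bands of $F_\gamma(\sigma_-,e_b/2)/2$, which is positive since $\gamma\le1$. A union bound over $i$ completes the proof.
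\end{proof}

\subsection{Proof of Theorem~\ref{thm:fail}}

\begin{proof}
\emph{Part 1.} Fix $x\in\D$ and a constant $B\ge|x|^2$. By \eqref{eq:step} and \eqref{eq:point}, $|Y_k-x|\le r_k+o(1)$ with high probability. Here $r_0^2=\sigma_0^2+B$, and $r_k$ follows \eqref{eq:out} on the band and \eqref{eq:in} elsewhere.

By Lemma~\ref{lem:radial}(ii), the ratio $u=r/\sigma$ tends to $1$ at level $\sigma_+$. On the band it solves $u\dot u=(u+1)(u+\gamma)$. The assumed bound on $\log(\sigma_+/\sigma_-)$ therefore gives $u<\gamma$ at level $\sigma_-$. So $F_\gamma=0$ there, and Lemma~\ref{lem:radial}(i) gives $r_n-\sigma_n\to0$.

\emph{Part 2.} We signal through the state, a device familiar from decentralized control \cite{wits}. Let $\eta':=\eta/(n+2)$. Choose pairwise disjoint countable dense sets $C_v\subset\R^d$ indexed by the rational points $v$, for example distinct cosets of the rational points.

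For each $v$, $k<n$ and $y$, the set
\[
\big\{m:\ |y-m|\le\sigma_k,\ |m-m^v_{\sigma_k}(y)|\le\eta'\big\}
\]
has nonempty interior. It thus contains a point $\tilde m^v_k(y)$ with $\kappa_ky+(1-\kappa_k)\tilde m_k^v(y)\in C_v$. Taking the first admissible element in an enumeration of $C_v$ makes this choice measurable.

Given $x$, choose a rational $v$ with $|v-x|\le\eta'$. Off the band use $\tilde m_k^v$, and at the last step use $m^v_{\sigma_n}$. On the band, map $y\in C_{v'}$ to $\tilde m^{v'}_k(y)$, and map all other points to themselves. These band denoisers are clipped and do not depend on $x$.

Since $k_+\ge1$, induction gives $Y_k\in C_v$ for all $k\ge1$, so every step $k<n$ applies $\tilde m^v_k$. For $\gamma=0$ we have $(1-\kappa_k)\sigma_k=\sigma_k-\sigma_{k+1}$, and \eqref{eq:point} gives
\[
(|Y_{k+1}-v|-\sigma_{k+1})_+\le(|Y_k-v|-\sigma_k)_++\eta' .
\]
Summing over $k$ and replacing $v$ by $x$ at both ends yields $|\hat X-x|\le(|Y_0-x|-\sigma_0)_++(n+2)\eta'$.
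\end{proof}

\end{document}
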